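# Steering Inexact Actor-Critic Algorithms by Uniformly Small Changes of the Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The off-policy Actor-Critic algorithms of Maei (2018) follow an exact gradient for every smooth policy class, at the price of two traces built from unbounded products of importance ratios. We study what is left of this guarantee when the traces are approximated. Our results concern the expected actor update, with the critic at its fixed point, on finite MDPs with at least four actions.

Suppose that the critic is linear with a unit feature, that every state has positive weight, and that the critic's projection and the mean traces are reward-independent and analytic in the policy. We prove a dichotomy. Either the update is a rescaled gradient, or for almost every reward it can be steered at will: every smooth policy class with fewer parameters than a table can be changed by an arbitrarily small amount, in the supremum norm, so that the update approximates *any* prescribed continuous vector field.

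We also prove a lower bound for nonnegative weights whose mean is merely continuous in the policy. With a tabular critic and uniform behavior over $k$ actions, weights with a uniformly bounded relative $p$-th moment can exclude a descent from a near-best to a near-worst policy if and only if $\gamma^pk^{p-1}<1$.

## 1. Introduction and Related Works

Off-policy learning lets an agent improve one policy from data collected by another. The Actor-Critic architecture is attractive for this task because a state-value critic needs no representation of actions. However, the actor of Off-PAC (Degris et al., 2012) does not follow the gradient of its objective. Maei (2018) repaired this by differentiating through the critic's fixed point. The resulting algorithms, Gradient-AC and Emphatic-AC, use the follow-on trace $f_t$ of Sutton et al. (2016) together with its derivative $\nabla f_t$.

These traces can have infinite variance, so it is tempting to simplify them. ACE (Imani et al., 2018; Graves et al., 2023) does not use $\nabla f_t$, and it allows $f_t$ to be shrunk towards one. The follow-on trace has also been discounted faster (Hallak et al., 2016) and truncated (Zhang & Whiteson, 2022). Inexact updates have guarantees for standard tabular actors (Laroche & Tachet des Combes, 2021), and guarantees of stationarity up to a bias for more general actors (Zhang et al., 2020).

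The closest negative results are counterexamples on specially built MDPs. Maei (2018), Imani et al. (2018), Liu et al. (2019) and Graves et al. (2023) give such examples for Off-PAC. Nota and Thomas (2020) show that a common on-policy update need not be a gradient and can approach a worst policy. Wen et al. (2021) compute the gap between Actor-Critic and policy-gradient updates, and Schwab (2026) gives a criterion for a length-normalized update to be a gradient. These works leave open whether failure is typical, and whether a small error in the traces limits the damage.

In this paper we show that, over smooth policy classes, failure is typical and its extent does not depend on the size of the error. We assume at least four actions throughout.

- **Theorem 1.** Under conditions (C1) and (C2) of Section 3, an Actor-Critic either satisfies two identities that Maei's derivation produces, or can be steered for almost every reward. In the second case, a uniformly small change of the policy class makes it approximate gradient *descent*, or any other prescribed dynamics.
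- **Theorem 2.** In a family of traces containing the simplifications above, only Maei's pair satisfies the identities. This holds for almost every transition kernel, provided the critic has at least two features and is not tabular.
- **Theorem 3.** With a tabular critic and uniform behavior, and above a sharp threshold in the discount factor, no continuous nonnegative weighting with bounded relative moments excludes a descent from a near-best to a near-worst policy.

The geometric ideas are classical. The link between non-integrability and accessibility is due to Carathéodory (1909). Lemmas 3 and 4 are an instance of the corrugation method of Nash (1954) and Gromov (1986), applied along non-singular horizontal curves (see Montgomery, 2002). We prove the versions that we need. Our contribution is to show that inexact Actor-Critic algorithms have this flexibility for almost every reward, and to determine what it costs in moments to avoid failure.

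## 2. RL Setting and Notations

The MDP has a finite state set $\mathcal S$, a set $\mathcal A$ of $k\ge4$ actions, transition probabilities $P(s'|s,a)$, expected rewards $r\in\mathbb R^{\mathcal S\times\mathcal A}$ and discount factor $\gamma\in(0,1)$. The behavior policy $\pi_b$ is positive, and its chain is ergodic with stationary distribution $\mu>0$. "Almost every" refers to Lebesgue measure.

Let $\mathcal P$ be the set of policies with positive probabilities. It is open in an affine space of dimension $L=|\mathcal S|(k-1)$, which we identify with $\mathbb R^L$. Its tangent space is $T=\bigoplus_sT_s$, where $T_s$ consists of the zero-sum changes of $\pi(\cdot|s)$. For a policy $\pi$ with transition matrix $P_\pi$ and reward vector $r_\pi$, put
$$B=I-\gamma P_\pi,\qquad V=V^\pi=B^{-1}r_\pi,\qquad J=\mu^\top V .$$

A *policy class* is a smooth map $w\mapsto\pi_w\in\mathcal P$ defined near a compact set $\mathcal C\subset\mathbb R^K$. Its score and the derivatives of its score are bounded on $\mathcal C$, as Maei's conditions (P1) and (P2) require. The critic is $\Phi\theta$, where $\Phi$ has $n$ independent columns. We write $\delta_t$ for its TD error and $\rho_t=\pi_w(a_t|s_t)/\pi_b(a_t|s_t)$.

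The symbol $\mathrm d$ denotes differentiation in $\pi$. A one-form $\omega$ assigns a linear functional $\omega_\pi$ on $T$ to each policy. With $D_u$ the directional derivative,
$$\mathrm d\omega(u,v)=(D_u\omega)(v)-(D_v\omega)(u),$$
$$(\omega\wedge\mathrm d\omega)(v,e,e')=\omega(v)\,\mathrm d\omega(e,e')-\omega(e)\,\mathrm d\omega(v,e')+\omega(e')\,\mathrm d\omega(v,e).$$

## 3. The Problem Formulation

We consider actors of the form derived in Section 5 of Maei (2018):
$$w_{t+1}=\Gamma\Big(w_t+\beta_t\rho_t\delta_t\big(F_t\nabla\log\pi_w(a_t|s_t)+Z_t\big)\Big).$$
Here $\Gamma$ projects onto $\mathcal C$, and the traces $F_t$ and $Z_t$ are determined by the trajectory up to $s_t$. They depend on the class only through $\pi_w$, except that $Z_t$ is also linear in $\nabla\pi_w$. With the policy frozen and the data in steady state, define
$$m_s=\mu(s)\,\mathbb E[F_t|s_t=s],\qquad \zeta_s=\mu(s)\,\mathbb E[Z_t|s_t=s].$$
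Thus $m$ is a vector of functions of $\pi$, and $\zeta$ is a vector of one-forms. Except in Section 8, we assume the following.

**(C1)** The constant vector $\mathbf 1$ lies in the span of $\Phi$. The critic's fixed point is $H_\pi V^\pi$, where $H=H_\pi$ is a projection onto that span.

**(C2)** $H$, $m$ and $\zeta$ do not depend on the rewards. They are real-analytic on a connected open set $\mathcal U\subseteq\mathcal P$, and $m>0$ there.

Linear TD solutions are oblique projections of $V^\pi$ (Scherrer, 2010). For GTD(1) and Emphatic-TD($\lambda$), $H$ is rational and defined on all of $\mathcal P$. For GTD($\lambda$) with $\lambda<1$, the set $\mathcal U$ must avoid the policies at which the TD equation is singular.

Conditioning on $s_t$ shows that the expected update of coordinate $w_i$ is $\omega_{\pi_w}(\partial_i\pi_w)$, where
$$\omega=m^\top(\mathrm dr_\pi+\gamma\,\mathrm dP_\pi\,HV)+\zeta^\top(r_\pi-BHV).\tag{1}$$
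This field drives the limiting ODE of a two-time-scale analysis. Our results are about this field, and we do not analyze the sampling noise. The question is which fields can arise, on a fixed MDP, from classes close to a given one.

## 4. The Expected Direction of the Actor

Dividing $m$, $\zeta$ and $\omega$ by the positive function $(1-\gamma)\mathbf 1^\top m$ changes neither the sign nor the kernel of $\omega$. After this normalization, put
$$\nu=B^\top m,\qquad\text{so that}\quad\mathbf 1^\top\nu=1 .$$
We call the Actor-Critic *exact* if the following two identities hold on $\mathcal U$.

**(E1)** $\Phi^\top\nu$ does not depend on $\pi$.

**(E2)** $(\mathrm dm-\zeta)^\top B(I-H)=0$.

Condition (E1) is Maei's equation for $f^\lambda$, with $\mathbb E[\phi_t]$ replaced by an arbitrary constant. Condition (E2) says that the second trace agrees with the derivative of the first when tested against any Bellman residual that the critic can have.

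Gradient-AC uses $F_t=f_t=1+\gamma\rho_{t-1}f_{t-1}$ and $Z_t=\nabla f_t$. It has $\nu=\mu$ and $\zeta=\mathrm dm$, so it is exact. Emphatic-AC has the same actor, because its trace $f_t^\lambda$ equals $f_t$ by induction. (We take that actor from the first display in Maei's Section 8. The recursion printed in his Theorem 4 appears to omit a factor $\lambda$.)

**Lemma 1** (Decomposition of the Update). *After normalization,*
$$\omega=\mathrm d(\nu^\top V)-\sigma^\top V,\qquad \sigma^\top=\mathrm d\nu^\top H+(\mathrm dm-\zeta)^\top B(I-H).\tag{2}$$
*The vector of one-forms $\sigma$ does not depend on the rewards, and $\sigma^\top\mathbf 1=0$. It vanishes on $\mathcal U$ if and only if the Actor-Critic is exact.*

*Proof.* Differentiating $BV=r_\pi$ gives $B\,\mathrm dV=\mathrm dr_\pi+\gamma\,\mathrm dP_\pi V$. Hence (1) becomes
$$\omega=\nu^\top\mathrm dV+(m^\top\mathrm dB+\zeta^\top B)(I-H)V .\tag{3}$$
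Substituting $m^\top\mathrm dB=\mathrm d\nu^\top-\mathrm dm^\top B$ gives (2). Since $H\mathbf 1=\mathbf 1$ and $\mathbf 1^\top\nu=1$, we have $\sigma^\top\mathbf 1=0$. Finally, $\sigma^\top H=0$ is (E1), and $\sigma^\top(I-H)=0$ is (E2). ∎

For a tabular critic, (3) reads $\omega=\nu^\top\mathrm dV$. Versions of this special case appear in Nota and Thomas (2020) and Graves et al. (2023).

## 5. Inexact Actors Have No Barriers

A *barrier* is a smooth hypersurface in $\mathcal U$, however small, on whose tangent spaces $\omega$ vanishes. Where $\omega\ne0$, the actor can cross a barrier in one direction only, whatever the policy class. For an exact actor, the regular level sets of $\nu^\top V$ are barriers.

**Lemma 2** (Absence of Barriers). *If the Actor-Critic is not exact, then for almost every reward $\omega$ has no barrier and has at most countably many zeros.*

*Proof.* **Step 1: coordinates for the reward.** Fix $\pi$ and let $\alpha=B\,\mathrm dV$. Its component $\alpha_s(v)=\sum_av(s,a)Q^\pi(s,a)$ is a functional on $T_s$, where $Q^\pi$ is the action-value function. The linear map $r\mapsto(V,\alpha)$ is injective, since $V=0$ and $\alpha=0$ force $r=Q^\pi=0$. By a dimension count it is bijective.

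By (2),
$$\omega=\sum_sm_s\alpha_s+(\mathrm d\nu-\sigma)^\top V .$$
Since $m>0$, the map $r\mapsto(V,\xi)$ with $\xi=\omega_\pi$ is also a linear bijection. We may therefore use $(\pi,V,\xi)$ as smooth coordinates on the space of pairs $(\pi,r)$.

Differentiating (2) gives $\mathrm d\omega=\sum_s\sigma_s\wedge\mathrm dV_s-\sum_sV_s\,\mathrm d\sigma_s$. Let $\xi_s$ be $\xi$ composed with the projection onto $T_s$, and put $\tau_s=(B^{-\top}\sigma)_s/m_s$. Substituting $\mathrm dV=B^{-1}\alpha$ yields
$$\mathrm d\omega=\sum_s\tau_s\wedge\xi_s+\Omega,\tag{4}$$
where the two-form $\Omega$ depends only on $(\pi,V)$.

Also $\sum_sm_s\tau_s=\sigma^\top B^{-1}\mathbf 1=0$. So if the $\tau_s$ are all equal at $\pi$, they are all zero and $\sigma_\pi=0$.

**Step 2: policies with $\sigma_\pi\neq0$.** Fix a basis of $T$ made of bases of the spaces $T_s$. At such a policy there are states $s\ne s'$ and a basis vector $v$ with
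$$\ell=\tau_s(v)-\tau_{s'}(v)\ne0 .$$
Since $\dim T_s=k-1\ge3$, we can choose basis vectors $e_1,e_2\in T_s$ and $e_1',e_2'\in T_{s'}$ that are distinct from each other and from $v$. Write $t=\xi(v)$, $x_i=\xi(e_i)$ and $y_i=\xi(e_i')$. These are five distinct coordinates.

For $u\in T_j$ and $u'\in T_{j'}$, equation (4) reads
$$\mathrm d\omega(u,u')=\tau_{j'}(u)\xi(u')-\tau_j(u')\xi(u)+\Omega(u,u').$$
It follows that $(\omega\wedge\mathrm d\omega)(v,e_i,e_i')$ is affine in each of $x_i$ and $y_i$, and that the coefficient of $x_iy_i$ is $\ell$. Thus
$$(\omega\wedge\mathrm d\omega)(v,e_i,e_i')=\ell\,\big[(x_i-a_i)(y_i-b_i)-c_i\big],\qquad i=1,2,$$
where $a_i,b_i,c_i$ are smooth functions of $(\pi,V,t)$ on the open set $\{\ell\ne0\}$.

If the $i$-th expression vanishes, then $x_i=a_i$ or $y_i=b_i+c_i/(x_i-a_i)$. The set where both vanish is therefore covered by four smooth graphs of codimension two. There are finitely many choices of $(s,s',v)$.

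Apply Sard's theorem to the projection of each graph onto the reward space. For almost every $r$, the set $\{\pi:\sigma_\pi\ne0,\ (\omega\wedge\mathrm d\omega)_\pi=0\}$ is covered by finitely many submanifolds of dimension $L-2$. The same argument, applied to the codimension-$L$ submanifold $\{\xi=0\}$, shows that the zeros of $\omega$ are countable for almost every $r$.

**Step 3: policies with $\sigma_\pi=0$.** These lie in the zero set of an analytic function $h\not\equiv0$, namely a component of $\sigma$. Every zero of $h$ has finite order. Hence it lies on one of the countably many hypersurfaces $\{h'=0,\ \nabla h'\ne0\}$, where $h'$ ranges over $h$ and its partial derivatives of all orders.

These hypersurfaces do not depend on $r$. Choose a countable dense subset of each. At a fixed policy the map $r\mapsto\omega_\pi$ is onto. So, for almost every $r$, the form $\omega$ annihilates the tangent space at none of the chosen points.

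**Step 4: conclusion.** Take $r$ outside these null sets, and suppose that $\Sigma$ is a barrier. Both $\omega$ and $\mathrm d\omega$ restrict to zero on $\Sigma$. Since $\Sigma$ has codimension one, $\omega\wedge\mathrm d\omega=0$ at its points. Therefore $\Sigma$ is covered by the manifolds of Steps 2 and 3, each of which is a countable union of compact sets.

By Baire's theorem, one of these manifolds contains a nonempty open part of $\Sigma$. It cannot have dimension $L-2$, so it is a hypersurface from Step 3. That part of $\Sigma$ is then open in this hypersurface and contains a chosen point. This is a contradiction. ∎

## 6. Prescribing the Dynamics of the Actor

In the next two lemmas, $\omega$ is any smooth one-form with no zero and no barrier on an open set $\mathcal O\subseteq\mathbb R^L$. Call a curve $c$ *horizontal* if $\omega(\dot c)=0$. Call it *regular* if, at some time, the functional $\mathrm d\omega(\cdot,\dot c)$ is nonzero on $\ker\omega$.

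**Lemma 3** (Small Regular Loops). *Let $Q\subset\mathcal O$ be compact and let $\varepsilon>0$. There is a smooth map $\varphi(\pi,\vartheta)\in\mathcal O$, defined for $\pi$ near $Q$ and 1-periodic in $\vartheta$, such that*
$$\|\varphi-\pi\|\le\varepsilon,\qquad\|\partial_\pi\varphi-I\|\le\varepsilon,$$
*and every loop $\varphi(\pi,\cdot)$ is horizontal and regular.*

*Proof.* For $x\in\mathbb R^L$, let $\varphi_t^x$ be the flow of the vector field whose value at $\pi$ is the orthogonal projection of $x$ onto $\ker\omega_\pi$. Its orbits are horizontal. For $x$ in a small ball about $0$ and $t\in[0,1]$, the flow is defined near $Q$ and satisfies both bounds.

Fix $\pi\in Q$. We claim that the orbit $E(x,t)=\varphi^x_t(\pi)$, $0<t<1$, is regular for some $x$ in the ball. Otherwise $\mathrm d\omega(\partial_tE,\cdot)=b\,\omega$ along all these orbits, for a continuous function $b$. Since $\omega(\partial_tE)=0$ identically,
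$$\partial_t\big[\omega(\partial_{x_j}E)\big]=\mathrm d\omega(\partial_tE,\partial_{x_j}E)=b\,\omega(\partial_{x_j}E).$$
The initial value is zero, so $\omega(\partial_{x_j}E)=0$ for all $j$ and $t$. The derivative of $E(\cdot,1)$ at $0$ is the projection onto $\ker\omega_\pi$. Hence $E(\cdot,1)$ maps a small ball of $\ker\omega_\pi$ onto a barrier. This contradiction proves the claim.

Regularity persists when $\pi$ is perturbed. By compactness, finitely many vectors $x^1,\dots,x^q$ serve all $\pi$ near $Q$. Divide the period into $q$ intervals, and on the $j$-th interval put
$$\varphi(\pi,\vartheta)=\varphi^{x^j}_{\chi_j(\vartheta)}(\pi).$$
Here $\chi_j$ is a smooth bump that rises from $0$ to $1$ and returns. It vanishes near the ends of the interval, and $\chi_j'\ne0$ wherever $0<\chi_j<1$. This map has all the stated properties. ∎

**Lemma 4** (Changing One Coordinate of the Update). *Let $\pi_w$ be a class with values in $\mathcal O$. Let $h(w)$ be smooth, $i\le K$ and $\varepsilon>0$. There is a class $\pi'_w$ with values in $\mathcal O$ such that, on $\mathcal C$ and for all $j$,*
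$$\|\pi_w'-\pi_w\|\le\varepsilon,\qquad\big|\omega(\partial_j\pi_w')-\omega(\partial_j\pi_w)-h(w)\mathbf 1_{\{j=i\}}\big|\le\varepsilon .$$

*Proof.* Put $c(w,\vartheta)=\varphi(\pi_w,\vartheta)$, with $\varphi$ from Lemma 3. Choose $\varphi$ so close to the identity that $\|c-\pi_w\|\le\varepsilon/2$ and $|\omega_c(\partial_{w_j}c)-\omega(\partial_j\pi_w)|\le\varepsilon/2$ for all $j$. A dot denotes $\partial_\vartheta$.

We first find a smooth periodic vector $\Delta(w,\vartheta)$ that solves
$$\partial_\vartheta[\omega_c(\Delta)]+\mathrm d\omega_c(\Delta,\dot c)=h(w).\tag{5}$$
Let $R$ be the vector orthogonal to $\ker\omega_c$ with $\omega_c(R)=1$. Let $Y\in\ker\omega_c$ represent the functional $\mathrm d\omega_c(\cdot,\dot c)$ on $\ker\omega_c$. For $\Delta=u(w,\vartheta)R+z(w)Y$, equation (5) reads
$$\dot u+bu=h-z\|Y\|^2,\qquad b=\mathrm d\omega_c(R,\dot c).$$
With $G=\exp\int_0^\vartheta b$, take
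$$z=h\,\frac{\int_0^1G\,d\vartheta}{\int_0^1G\|Y\|^2\,d\vartheta},\qquad u=\frac1G\int_0^\vartheta G\,(h-z\|Y\|^2).$$
The denominator is positive because every loop is regular. The function $u$ vanishes at $\vartheta=0$ and $\vartheta=1$, and it solves an ODE with periodic coefficients. It is therefore periodic.

Now put
$$\pi'_w=c(w,Nw_i)+N^{-1}\Delta(w,Nw_i).$$
For $j\ne i$ we have $\omega(\partial_j\pi'_w)=\omega_c(\partial_{w_j}c)+O(1/N)$. For $j=i$, Taylor's formula gives
$$\omega(\partial_i\pi'_w)=N\omega_c(\dot c)+\omega_c(\partial_{w_i}c)+\omega_c(\dot\Delta)+(D_\Delta\omega)(\dot c)+O(1/N).$$
The first term is zero. The third and fourth terms add up to the left side of (5), which is $h$. The errors are uniform on $\mathcal C$, so a large $N$ completes the proof. ∎

**Theorem 1** (Exact or Steerable). *Assume (C1), (C2) and $k\ge4$.*

*(i) If the Actor-Critic is exact, then for every reward and every class its expected update is a positive function of $\pi_w$ times $\nabla_w(\nu^\top V)$.*

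*(ii) If it is not exact, then almost every reward has the following property. Let $\pi_w$ be any class with values in $\mathcal U$ and $K<L$ parameters. Let $g:\mathcal C\to\mathbb R^K$ be any continuous field, and let $\varepsilon>0$. Then there is a class $\pi'_w$ with values in $\mathcal U$, whose expected update $g'$ satisfies*
$$\sup_{w\in\mathcal C}\|\pi'_w-\pi_w\|\le\varepsilon,\qquad\sup_{w\in\mathcal C}\|g'(w)-g(w)\|\le\varepsilon .$$
*If the critic is tabular, this holds for every $K$.*

*Proof.* Part (i) is Lemma 1.

For (ii), take $r$ as in Lemma 2. The conclusions of that lemma are unaffected by normalization, so they hold for the original form (1).

If $K<L$, the image of the class has measure zero. An arbitrarily small translation then makes it miss the countably many zeros of $\omega$. If the critic is tabular, a zero of $\omega$ forces $\alpha=0$, that is, $r(s,a)=V(s)-\gamma\sum_{s'}P(s'|s,a)V(s')$ for some $V$. Such rewards form a proper subspace, which we exclude. In both cases we may assume that the class lies in $\mathcal O=\{\omega\ne0\}$.

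By uniform approximation we may also assume that $g$ is smooth. Compute $h_i=g_i-\omega(\partial_i\pi_w)$ for this class. Apply Lemma 4 successively for $i=1,\dots,K$, with $h=h_i$ and sufficiently small tolerances. Step $i$ adds $h_i$ to coordinate $i$ of the update, and all other changes are within its tolerance. ∎

Two choices of $g$ show what part (ii) means.

- **Descent.** Take $g=-\nabla_wJ(\pi_w)$. Inside $\mathcal C$, the actor then decreases $J(\pi_w)$ wherever its gradient has norm above $\varepsilon$. The value of the policy actually represented, $J(\pi'_w)$, differs from $J(\pi_w)$ by $O(\varepsilon)$.
- **Best to worst.** Let $\mathcal U=\mathcal P$, and let $\pi_w$, $w\in[0,1]$, be the segment from a near-best to a near-worst policy of the MDP. Take $g\equiv1$ and $\varepsilon\le1/2$. From every initial point, the projected ODE reaches $w=1$ by time $2$.

The ODE of Gradient-AC never decreases $J$, on these or any other classes.

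## 7. Which Traces Are Exact

Write $\rho_t^{(l)}=\rho_{t-l}\cdots\rho_{t-1}$, and consider
$$F_t=1+\sum_{l\ge1}c_l\,\rho_t^{(l)},\qquad Z_t=\sum_{l\ge1}c_l'\,\nabla\rho_t^{(l)},\tag{6}$$
where $c_l\ge0$ and both sequences decay geometrically. With $c_0=1$,
$$m=\sum_{l\ge0}c_l(P_\pi^\top)^l\mu,\qquad\zeta=\sum_{l\ge1}c_l'\,\mathrm d\big[(P_\pi^\top)^l\mu\big].$$
These are analytic, and $m\ge\mu>0$.

Maei's actor has $c_l=c_l'=\gamma^l$. Off-PAC has $c_l=0$ for $l\ge1$. ACE has $c_l=\eta\gamma^l$ and $c_l'=0$, with $\eta\in[0,1]$. Truncated and faster-discounted follow-on traces, used as actor weights, also have the form (6).

**Theorem 2** (Uniqueness of the Traces). *Fix $\gamma$, $\pi_b$, $\Phi$ and the sequences in (6). For almost every transition kernel the following holds, for every critic satisfying (C1) and (C2) with $\pi_b\in\mathcal U$.*

*(a) If $n\ge2$ and $c_l\ne\gamma^l$ for some $l$, then (E1) fails, whatever second trace is used.*

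*(b) If $n<|\mathcal S|$ and $c_l'\ne c_l$ for some $l\ge1$, then (E2) fails.*

*Hence, when $2\le n<|\mathcal S|$, Theorem 1(ii) applies to each actor (6) other than Maei's.*

*Proof.* Let $(b_l)_{l\ge1}$ be a nonzero, geometrically decaying sequence. We claim that, for almost every $P$, the differential at $\pi_b$ of $\sum_lb_l(P_\pi^\top)^l\mu$ maps $T$ onto the zero-sum vectors in $\mathbb R^{\mathcal S}$.

Since $P_{\pi_b}^\top\mu=\mu$, this differential equals
$$W(P_{\pi_b}^\top)\,\mathrm dP_\pi^\top\mu,\qquad W(x)=\sum_lb_l(1+x+\dots+x^{l-1}).$$
The range of $\mathrm dP_\pi^\top\mu$ is spanned by the differences $P(\cdot|s,a)-P(\cdot|s,a')$. For almost every $P$, these span the zero-sum vectors.

The determinant of $W(P_{\pi_b}^\top)$ on the zero-sum vectors is analytic in $P$. For the kernel $P(s'|s,a)=x\mathbf 1_{\{s'=s\}}+(1-x)/|\mathcal S|$, it equals $W(x)^{|\mathcal S|-1}$. This is nonzero for some $x\in(0,1)$, because $(1-x)W(x)=\sum_lb_l(1-x^l)$. So the determinant is nonzero for almost every $P$, which proves the claim.

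The normalizing factor of Section 4 is constant for (6). For (a), take $b_l=c_l-\gamma c_{l-1}$. The claim says that $\mathrm d\nu$ attains every zero-sum vector at $\pi_b$. Condition (E1) would then force every column of $\Phi$ to be constant, contrary to $n\ge2$.

For (b), take $b_l=c_l-c_l'$. Now $\mathrm dm-\zeta$ attains every zero-sum vector. Condition (E2) would force the range of $B(I-H)$, and hence that of $I-H$, to consist of constants. Since $H\mathbf 1=\mathbf 1$, this gives $H=I$, contrary to $n<|\mathcal S|$. ∎

## 8. A Lower Bound on the Moments of the Trace

Clipped or normalized weights need not be analytic. We now give the actor a tabular critic, so that $\omega=\nu^\top\mathrm dV$ and $Z_t$ plays no role. We assume only that $F_t\ge0$ and that $m$ is continuous and nonzero on $\mathcal P$. The weights may depend on the rewards and on the model. We keep the normalization $\mathbf 1^\top\nu=1$.

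For $V\in\mathbb R^{\mathcal S}$, put $A_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')-V(s)$. The policies with value function $V$ form the convex set
$$\mathcal F(V)=\Big\{\pi\in\mathcal P:\ \sum_a\pi(a|s)A_V(s,a)=0\ \text{ for all }s\Big\}.$$
Call a piecewise smooth curve *ascending* if $\omega(\dot\pi)>0$ on each closed piece.

**Lemma 5** (Moving Along a Segment of Values). *Suppose that, for every $V$ on the segment from $V_0$ to $V_1$, no function $A_V(s,\cdot)$ is constant and $\nu$ takes at least two values on $\mathcal F(V)$. Let $G\supset\mathcal F(V_0)$ be open and disjoint from $\mathcal F(V_1)$. Then a smooth ascending curve leads from $G$ to $\mathcal F(V_1)$.*

*Proof.* Let $O$ consist of $G$ and the endpoints of ascending curves that start in $G$. It is open.

For $V$ near the segment, let $\chi(V,\pi)$ be the orthogonal projection of $\pi$ onto the affine space defined by the equations of $\mathcal F(V)$. This map is smooth, because no $A_V(s,\cdot)$ is constant. Along a curve $\chi(V_t,\pi_t)$ that stays in $\mathcal P$, the form $\omega$ takes the value $\nu^\top\dot V_t$.

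First, if $O$ meets such a set $\mathcal F(V)$, then it contains all of it. Indeed, let $\pi\in O\cap\mathcal F(V)$ and $\pi'\in\mathcal F(V)$. For small $h>0$, the curve
$$\chi\big(V-h(1-t)\mathbf 1,\ (1-t)\pi+t\pi'\big),\qquad0\le t\le1,$$
lies in $\mathcal P$, starts in $O$, ends at $\pi'$ and has $\omega=h$.

Second, fix $\bar V$ on the segment and choose $\pi^1,\pi^2\in\mathcal F(\bar V)$ with $\nu^1\ne\nu^2$. These two vectors are linearly independent, since both sum to one. We can therefore write
$$V_1-V_0=v^1+v^2,\qquad(\nu^1)^\top v^1=(\nu^2)^\top v^2=1 .$$
For $V$ near $\bar V$ and small $h$, continuity shows that the curves $\chi(V+tv^1,\pi^1)$ and $\chi(V+hv^1+tv^2,\pi^2)$, $0\le t\le h$, are ascending. Together with the first step, $\mathcal F(V)\subset O$ implies $\mathcal F(V+h(V_1-V_0))\subset O$.

By compactness, the admissible $h$ is uniform along the segment. Finitely many steps therefore reach $V_1$. Mollifying the resulting curve preserves the strict inequality $\omega(\dot\pi)>0$. ∎

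**Theorem 3** (Sharp Moment Threshold). *Let $p>1$, let $\pi_b$ be uniform over $k\ge4$ actions, and put $\Lambda=\gamma^pk^{p-1}$.*

*(a) If $\Lambda<1$, the trace of Gradient-AC satisfies $\mathbb E[f_t^p]\le(1-\Lambda^{1/p})^{-p}\,\mathbb E[f_t]^p$ on every MDP and for every policy.*

*(b) If $\Lambda\ge1$, then for all $M\ge2$ and $\varepsilon\in(0,1)$ there is an MDP, with best value function $V^*>0$ and worst value function $-V^*$, that has the following property. For every weighting as above with $\mathbb E[F_t^p]\le M\,\mathbb E[F_t]^p$ at all policies, there is a class on $[0,1]$ whose expected update is strictly positive, and for which*
$$V^{\pi_0}\ge(1-\varepsilon)V^*,\qquad V^{\pi_1}\le-(1-\varepsilon)V^* .$$
*For fixed $\gamma,k,p$ with $\Lambda>1$, $O(\log M)$ states suffice.*

*Proof.* (a) Given the past and $s_t$, the mean of $\rho_t^p$ is $k^{p-1}\sum_a\pi(a|s_t)^p\le k^{p-1}$. Hence $\|f_{t+1}\|_p\le1+\Lambda^{1/p}\|f_t\|_p$. Since $f_t\ge1$, the bound follows.

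(b) **The MDP.** Let $N$ be even. The states are $(j,x)$, with a counter $j\in\{0,\dots,N\}$ and a flag $x\in\{0,1\}$. At each step the flag is drawn afresh and equals $1$ with probability $1/N$.

Action $1$ *advances* the counter to $\min(j+1,N)$, and so does action $2$ when $x=1$. All other actions reset the counter to $0$. When $x=1$, action $a$ earns $(-1)^a$. When $x=0$, action $1$ earns $0$ and action $a\ge2$ earns $\varepsilon_0(-1)^a$.

Future rewards do not depend on the counter, so the best and worst value functions are opposite. As $\varepsilon_0\to0$, the best one tends to
$$u(j,x)=x+\frac{\gamma}{N(1-\gamma)}>0 .$$
Once $N$ is fixed, choose $\varepsilon_0>0$ and $y_0\in(0,1)$ such that $y_0u>(1-\varepsilon)V^*$.

For $|y|\le y_0$ we have $A_{yu}(s,a)=r(s,a)-xy$, which is not constant in $a$. For each $q\in(0,1)$, the set $\mathcal F(yu)$ contains a policy that advances with probability $q$ in every state. To build it when $x=1$, give the even actions a fraction $(1+y)/2$ of both the advancing mass and the resetting mass. When $x=0$, split the resetting mass equally between the two parities.

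**The moment bound prevents a constant $\nu$.** Suppose that $\nu$ is constant on $\mathcal F(yu)$. Let $\bar\nu$, $\bar\mu$ and $\bar m_q$ denote sums over the flag, the last for the policy just built. From $m=\nu+\gamma P_\pi^\top m$,
$$\bar m_q(0)=\bar\nu(0)+\frac{\gamma(1-q)}{1-\gamma},$$
$$\bar m_q(j)=\bar\nu(j)+\gamma q\big(\bar m_q(j-1)+\mathbf 1_{\{j=N\}}\bar m_q(N)\big),\qquad j\ge1 .$$
We have $0\le\bar m_q\le1/(1-\gamma)$. Letting $q\to1$ in the first equation and $q\to0$ in the second shows that $\bar\nu\ge0$. Thus $\bar\nu$ is a probability vector, and
$$\bar m_q(j)\ge\sum_{i\le j}(\gamma q)^{j-i}\bar\nu(i).$$

Under $\pi_b$, advances are independent and have probability $(1+1/N)/k$. Hence $\bar\mu(j)\le e\,k^{-j}$. Apply Jensen's inequality conditionally on the counter, and let $q\to1$:
$$M\ge e^{1-p}(1-\gamma)^p\sum_{j=0}^Nk^{(p-1)j}\Big(\sum_{i\le j}\gamma^{j-i}\bar\nu(i)\Big)^p.\tag{7}$$
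If $\bar\nu$ has mass at least $1/2$ on $\{i\le N/2\}$, the sum over $j$ is at least $2^{-p}(N/2)\Lambda^{N/2}$. Otherwise some $i>N/2$ has $\bar\nu(i)\ge1/N$, and the sum is at least $N^{-p}k^{(p-1)N/2}$.

Both bounds tend to infinity with $N$, and they do so exponentially if $\Lambda>1$. Choose $N$ so large that (7) is impossible. This choice does not depend on the weighting, on $y$ or on $\varepsilon_0$.

Therefore $\nu$ is nonconstant on every $\mathcal F(yu)$. Apply Lemma 5 with $V_0=y_0u$, $V_1=-y_0u$ and $G=\{\pi:V^\pi>(1-\varepsilon)V^*\}$. ∎

For $p=2$, bounded relative variance is compatible with excluding this descent exactly when $\gamma<k^{-1/2}$. Gradient-AC already achieves both in that range.

## 9. A Counterexample in Closed Form

Take two states $s=\pm1$, four actions $(a',a'')\in\{\pm1\}^2$ and uniform behavior. The next state is $a'$ and the reward is $a''$. Let the target policy draw the two coordinates independently, with means $x$ and $y+sz$. Then $(1-\gamma)J=y+\gamma xz$.

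In each of the following cases, (1) is a positive constant times
$$\omega_0=\mathrm dy+\kappa_1x\,\mathrm dz+\kappa_2z\,\mathrm dx .$$

- With a tabular critic and traces (6), $\kappa_1=1-1/\sum_{l\ge0}c_l$ and $\kappa_2=\gamma$.
- With only the unit feature, $F_t=f_t$ and $Z_t=b\nabla f_t$ for $b\in[0,1]$, we have $\kappa_1=\gamma$ and $\kappa_2=b\gamma$.

Any truncation of $f_t$ in the first case, and any $b<1$ in the second, gives $\kappa_1\ne\kappa_2$. For $0<\varepsilon<1/2$ and $|w|\le1-2\varepsilon$, put $N=4/(\varepsilon^2(\kappa_1-\kappa_2))$ and
$$x=\varepsilon\cos Nw,\qquad z=\varepsilon\sin Nw,\qquad y=-w-\tfrac14\varepsilon^2(\kappa_1+\kappa_2)\sin2Nw .$$
Direct differentiation gives $\omega_0(\partial_w\pi_w)=1$, while $|(1-\gamma)J+w|\le\varepsilon^2$. So $w$ increases at constant speed, and $(1-\gamma)J$ falls from nearly $1$ to nearly $-1$.

The fast oscillation cannot be avoided in this family. The update $\omega_0(\partial_w\pi_w)$ differs from $(1-\gamma)\partial_wJ$ by at most $|\kappa_1-\kappa_2|\max(|\partial_wx|,|\partial_wz|)$. A smaller error in the traces therefore requires a larger score, but permits the same loss. This is why our results are consistent with bias bounds that scale with the size of the score.

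## 10. Conclusions and Future Works

For guarantees that cover all smooth policy classes, Maei's exact gradient leaves no room for approximation within the architecture studied here. Under (C1) and (C2), with at least four actions and for almost every reward, an inexact update can be made to approximate any field. With a tabular critic and uniform behavior, no continuous nonnegative reweighting can both exclude a near-total loss and improve on the moment threshold of the follow-on trace.

The policy classes that we construct are adversarial, and they are close to the given class in their probabilities but not in their derivatives. Our results do not predict failure for a fixed standard parameterization. They also do not cover critics whose features depend on the parameterization, such as compatible features. Open questions include the case of two or three actions, and the smallest score bound that allows steering on a given MDP.

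## References

Carathéodory, C. (1909). Untersuchungen über die Grundlagen der Thermodynamik. *Mathematische Annalen* 67.

Degris, T., White, M., Sutton, R. S. (2012). Off-policy actor-critic. *ICML*.

Graves, E., Imani, E., Kumaraswamy, R., White, M. (2023). Off-policy actor-critic with emphatic weightings. *Journal of Machine Learning Research* 24.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

Hallak, A., Tamar, A., Munos, R., Mannor, S. (2016). Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*.

Imani, E., Graves, E., White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*.

Laroche, R., Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*.

Liu, Y., Swaminathan, A., Agarwal, A., Brunskill, E. (2019). Off-policy policy gradient with state distribution correction. arXiv:1904.08473.

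Maei, H. R. (2018). Convergent actor-critic algorithms under off-policy training and function approximation. arXiv:1802.07842.

Montgomery, R. (2002). *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60.

Nota, C., Thomas, P. S. (2020). Is the policy gradient a gradient? *AAMAS*.

Scherrer, B. (2010). Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*.

Schwab, L. D. (2026). Ascent conditions for length-normalized single-rollout policy updates. arXiv:2610.14670.

Sutton, R. S., Mahmood, A. R., White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research* 17.

Wen, J., Kumar, S., Gummadi, R., Schuurmans, D. (2021). Characterizing the gap between actor-critic and policy gradient. *ICML*.

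Zhang, S., Liu, B., Yao, H., Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*.

Zhang, S., Whiteson, S. (2022). Truncated emphatic temporal difference methods for prediction and control. *Journal of Machine Learning Research* 23.
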